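\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{KL-optimum designs for generalized linear models:\\ when the criterion is continuous,\\ and what happens when it is not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the continuity of the KL-optimality criterion is studied for generalized linear models on a convex domain. The two models share the response family and the link, the divergence is strictly convex in the linear predictor, and the rival has analytic regressors and unrestricted coefficients. The points of discontinuity are exactly the singular designs with a positive criterion value. If the rival has two or more active factors, the criterion is continuous only when it vanishes identically.

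The optimum itself is affected. Consider normal polynomial regression of degree $m+1$ against degree $m\ge1$ in $q\ge2$ factors, on a centrally symmetric domain, with $(q,m)\ne(2,1)$. For almost every true polynomial, each KL-optimum design is brought to efficiency zero by arbitrarily small displacements of its support points. Mixing with a regular design reduces the worst loss over a Wasserstein ball to the order of its radius, which is the best possible order. Finally, for a polynomial rival in one factor and a Lipschitz true predictor, the modulus of continuity of the criterion is found, up to constants, for normal and logistic responses.
\end{abstract}

\section{Introduction}
An experiment planned to discriminate between two models is never run exactly at the planned conditions. One would therefore like its discriminating power to depend continuously on the design.

The usual measures of this power are the T-criterion of \cite{AF} and its extension, the KL-criterion of \cite{LTT}. The latter is upper semi-continuous \cite{MT}. For a compact parameter space, continuity of the T-criterion is known and is used to analyse algorithms; see for instance \cite{Mog}. For an open parameter space, Aletti, May and Tommasi \cite{AMT} give a counterexample built from an artificial divergence function. They then introduce a domination condition, which they regard as mild, and state that under it the criterion is locally Lipschitz in the Wasserstein metric. They go on to use continuity for generalized linear models (GLMs). This suggests the question studied here: \emph{for which pairs of GLMs is the KL-criterion continuous, and is it at least continuous at the optimum?}

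Some related facts are known. Information functions may be discontinuous at singular matrices \cite[Chapter~3]{Puk}, and the irregular behaviour of the $c$-criterion near singular designs is studied in \cite{Paz80,PP,Paz11}. This is relevant because, for a linear rival, T-optimality is a case of $c$-optimality \cite{DT}. In \cite{DT} T-optimum designs are also related to best uniform approximation, and it is shown that they usually cannot estimate the \emph{larger} of two nested models. What matters for continuity is singularity for the \emph{smaller} one. In several variables there are no Haar spaces of dimension greater than one \cite{Mai,Cur}, and best approximations need not be unique; see \cite{Dre} for multivariate Chebyshev polynomials and \cite{YVW} for the computation of multi-factor T-optimum designs. To our knowledge, neither the set of discontinuities of the KL-criterion nor its modulus of continuity has been determined, and it has not been shown that discontinuity at the optimum is the typical case.

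Section~\ref{s:frame} fixes the class of GLMs considered; the coefficients of the rival are unrestricted throughout. In Section~\ref{s:cont} we find all the points of discontinuity, and we show that with two active factors they exist for every true model outside the rival family. Hence the domination condition fails in all such problems. In Section~\ref{s:opt} we prove that, in the normal polynomial problem described in the abstract, almost always all the optimum designs can lose their whole efficiency; we also find the order of the cost of preventing this. Section~\ref{s:one} gives the modulus of continuity for polynomial rivals in one factor. Examples and a discussion follow.

\section{Framework and notations}\label{s:frame}
The experimental domain $\X\subset\R^q$ is compact and convex, with non-empty interior. A design is a probability measure on $\X$. The Kantorovich--Wasserstein distance $d_w$ metrizes weak convergence of designs, and $|\int\psi\,d\xi-\int\psi\,d\xi'|\le\Lambda\, d_w(\xi,\xi')$ for any $\Lambda$-Lipschitz function $\psi$. We write $\|\cdot\|$ for the supremum norm on $\X$, and $P_m$ for the polynomials of total degree at most $m$.

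The rival model has linear predictor $p=\beta^T\bu$, $\beta\in\R^d$, where $\bu$ is a vector of $d\ge1$ linearly independent continuous regressors. Let $V$ be the space of these predictors. The true model has the same response family and link, and a continuous predictor $g$. Let $D(v,u)$ be the Kullback--Leibler divergence between the response distributions with predictor values $v$ (true) and $u$ (rival). The KL-criterion is
\[
I(\xi)=\inf_{p\in V}J(\xi,p),\qquad J(\xi,p)=\int_\X D(g(x),p(x))\,\xi(dx).
\]
As an infimum of continuous functions, $I$ is upper semi-continuous, so it attains its maximum $I^*$. The maximizers are the KL-optimum designs, and $I(\xi)/I^*$ is the efficiency of $\xi$.

\begin{assumption}\label{a:D}
The function $D:\R^2\to[0,\infty)$ is continuous, $D(v,v)=0$, and $D(v,\cdot)$ is strictly convex.
\end{assumption}

\begin{assumption}\label{a:V}
No non-zero $p\in V$ vanishes on a non-empty open subset of $\X$.
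\end{assumption}

Both assumptions are in force throughout. The second holds for analytic regressors. The first holds whenever
\begin{equation}\label{e:can}
D(v,u)=b(u)-b(v)-b'(v)(u-v),\qquad b\in C^2(\R),\quad b''>0.
\end{equation}
This covers the normal model, $b(u)=u^2/(2\sigma^2)$, the logistic model, $b(u)=\log(1+e^u)$, and the Poisson model, $b(u)=e^u$.

By convexity, with $c_0=\min_{x,\pm}D(g(x),g(x)\pm1)>0$,
\begin{equation}\label{e:coer}
D(g(x),u)\ge c_0\,(|u-g(x)|-1),\qquad x\in\X,\ u\in\R .
\end{equation}
Hence $J(\xi,\cdot)$ is coercive modulo the predictors which vanish on the support of $\xi$, and its infimum is attained. In particular, $I(\xi)=0$ if and only if $g$ agrees with an element of $V$ on the support of $\xi$.

A design is \emph{singular} if some non-zero $p\in V$ vanishes on its support, and \emph{regular} otherwise. By strict convexity, $\xi$ is regular exactly when $J(\xi,\cdot)$ has a unique minimizer, which is the definition of KL-regularity in \cite{AMT}.

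An \emph{$\varepsilon$-displacement} of $\xi$ is its image $\xi'$ under a measurable map $T:\X\to\X$ with $|T(x)-x|\le\varepsilon$ for all $x$. It describes systematic errors in the settings of the factors, and it satisfies $d_w(\xi,\xi')\le\varepsilon$.

Finally, $V$ is \emph{scale-position invariant} if it consists of polynomials and contains $x\mapsto p(a+sx)$ for all $p\in V$, $a\in\R^q$ and $s>0$. Such a change of variable is then a reparametrization of the rival, as in \cite[Theorem~1]{AMT}. Examples are $P_m$ and all hierarchical polynomial models.

\section{Continuity of the KL-criterion}\label{s:cont}
In this section two results are presented. The first locates the discontinuities and bounds their size from below. The second shows that they cannot be avoided in several factors.

\begin{theorem}\label{t:points}
Let $\xi$ be a design and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] The criterion is continuous at $\xi$ if and only if $\xi$ is regular or $I(\xi)=0$.
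\item[(ii)] If $\xi$ is singular, it has an $\varepsilon$-displacement $\xi'$ with $I(\xi')\le I(\xi)/2$.
\item[(iii)] If $\xi$ is singular and $V$ is scale-position invariant, $\xi$ has an $\varepsilon$-displacement $\xi'$ with $I(\xi')=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii) and (iii). Let $p_0\in V\setminus\{0\}$ vanish on the support of $\xi$, and let $\hat p$ minimize $J(\xi,\cdot)$. Partition the support into finitely many Borel sets $S_i$ of diameter at most $\varepsilon/2$, and ignore those of mass zero. Put $w_i=\xi(S_i)$. Choose $x_i\in S_i$ at which $D(g,\hat p)$ does not exceed its mean over $S_i$. Then
\begin{equation}\label{e:disc}
\sum_i w_i\,D(g(x_i),\hat p(x_i))\le I(\xi).
\end{equation}
Any design $\sum_i w_i\delta_{x_i'}$ with $|x_i'-x_i|\le\varepsilon/2$ is an $\varepsilon$-displacement of $\xi$.

Given $r\in V$, call $x_i$ \emph{correctable} for $(r,p_0)$ if $g(x_i)=r(x_i)$, or if $x_i$ is a limit of points of $\X$ where $p_0$ has the sign of $g(x_i)-r(x_i)\ne0$. In the second case take such a point $y_i$ within $\varepsilon/2$ of $x_i$. Since $p_0(x_i)=0$, for all large $K$ the function $g-r-Kp_0$ has opposite signs at $x_i$ and $y_i$, and so it vanishes on the segment joining them. Thus, for one large $K$, every correctable $x_i$ can be moved by at most $\varepsilon/2$ to a point where $g=r+Kp_0$. At the points $x_i$ which are not moved, $r+Kp_0=r$.

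To prove (ii), take $r=\hat p$. By Assumption~\ref{a:V}, each $x_i$ is correctable for $(r,p_0)$ or for $(r,-p_0)$. For one of the two signs, the correctable points carry at least half of the sum in \eqref{e:disc}. Moving these points gives $I(\xi')\le I(\xi)/2$.

To prove (iii), we find $r$ for which all the points are correctable. Let $A_+$ (respectively $A_-$) be the set of those $x_i$ having a neighbourhood in $\X$ on which $p_0\ge0$ (respectively $p_0\le0$). Near any other $x_i$ the function $p_0$ takes both signs, so these other points are correctable for every $r$. For $0<\tau<1$ define
\[
\bar p(x)=\int_\X p_0\big((1-\tau)x+\tau y\big)\,dy .
\]
By invariance, $\bar p\in V$. The set $(1-\tau)x_i+\tau\X$ is contained in $\X$, has non-empty interior, and shrinks to $x_i$ as $\tau\to0$. By Assumption~\ref{a:V}, for small $\tau$ we have $\bar p>0$ on $A_+$ and $\bar p<0$ on $A_-$. Take $r=-L\bar p$ with $L$ large. Then $g-r>0$ on $A_+$ and $g-r<0$ on $A_-$. Again by Assumption~\ref{a:V}, these points are correctable for $(r,p_0)$, and (iii) follows.

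Finally we prove (i). Necessity follows from (ii). If $I(\xi)=0$, continuity follows from upper semi-continuity and $I\ge0$. Let $\xi$ be regular. Weak convergence of designs gives uniform convergence of integrals on compact subsets of $C(\X)$. Therefore there is $c>0$ with $\int|p|\,d\xi'\ge c\|p\|$ for all $p\in V$ and all $\xi'$ near $\xi$. By \eqref{e:coer} and $I(\xi')\le I^*$, the minimizers of $J(\xi',\cdot)$ then lie in a fixed closed ball $B\subset V$. As $\{D(g,p):p\in B\}$ is compact in $C(\X)$, we obtain $I(\xi')\to I(\xi)$ when $\xi'\to\xi$.
\end{proof}

\begin{example}[The factor $1/2$ is sharp]
Let $\X=[-1,1]$, let $V$ be spanned by $x(1-x^2)$, and let $g\equiv1$. The design $\xi=(\delta_{-1}+\delta_1)/2$ is singular and $I(\xi)=D(1,0)$. Every $p\in V$ is non-positive on $[-1,0]$ or on $[0,1]$. Hence $I(\xi')\ge I(\xi)/2$ for every $1$-displacement $\xi'$.
\end{example}

Recall that $V$ is a Haar space if each non-zero $p\in V$ has at most $d-1$ zeros.

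\begin{corollary}\label{c:haar}
The criterion is continuous for every continuous $g$ if and only if $V$ is a Haar space.
\end{corollary}

\begin{proof}
In a Haar space a singular design has at most $d-1$ support points. There $g$ can be interpolated, so $I=0$. Conversely, let a non-zero $p\in V$ vanish at $d$ distinct points. Some continuous $g$ cannot be interpolated at these points, and then the uniform design on them is singular with $I>0$. Apply Theorem~\ref{t:points}(i) in both cases.
\end{proof}

For $q,d\ge2$, the theorem of Mairhuber and Curtis \cite{Mai,Cur} thus yields \emph{some} true model with a discontinuous criterion. An experimenter, however, has one given $g$. We say that the rival has \emph{two active factors} if $\bu$ is continuously differentiable near an interior point $x_0$ and, for some $i,j$, the vectors $\bu(x_0)$, $\partial_i\bu(x_0)$, $\partial_j\bu(x_0)$ are linearly independent. This is so whenever the model contains an intercept and two main effects.

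\begin{theorem}\label{t:never}
Let the rival have two active factors, and let $g$ be any continuous function. The criterion is continuous if and only if $g\in V$, that is, if and only if $I\equiv0$.
\end{theorem}

\begin{proof}
Only necessity needs a proof. Let $I$ be continuous, and let $Z(p)$ be the zero set of a non-zero $p\in V$. If $Z(p)$ is not empty, it is the support of a design. This design is singular, so $I$ vanishes there by Theorem~\ref{t:points}(i). Thus
\begin{equation}\label{e:zero}
\text{on each set $Z(p)$, $p\in V\setminus\{0\}$, the function $g$ agrees with an element of $V$.}
\end{equation}
Neither \eqref{e:zero} nor the conclusion is affected if an element of $V$ is subtracted from $g$.

The vectors $\bu(x)$ span $\R^d$. Complete $\bu(x_0),\partial_i\bu(x_0),\partial_j\bu(x_0)$ to a basis with vectors $\bu(s_1),\dots,\bu(s_{d-3})$. Let $p_0,p_1,p_2\in V$ correspond to the first three vectors of the dual basis. They span
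\[
V_0=\{p\in V:\ p(s_1)=\dots=p(s_{d-3})=0\}.
\]
After a subtraction, $g(s_k)=0$ for all $k$. If $p\in V_0\setminus\{0\}$, then $Z(p)$ contains every $s_k$, and so the element of $V$ given by \eqref{e:zero} belongs to $V_0$.

The map $F=(p_1/p_0,\,p_2/p_0)$ vanishes at $x_0$, where its Jacobian matrix in the variables $i,j$ is the identity. By the inverse function theorem there are an open square $Q\subset\R^2$, centred at $0$, and a map $\sigma:Q\to\X$ with $p_0(\sigma(t))\ne0$ and $F(\sigma(t))=t$. Put $G=(g/p_0)\circ\sigma$. The part in $Q$ of a line $a_0+a_1t_1+a_2t_2=0$ is mapped by $\sigma$ into $Z(a_0p_0+a_1p_1+a_2p_2)$, where $g$ agrees with an element of $V_0$. Hence $G$ is affine on every segment of $Q$, and so it is affine on $Q$. After subtracting an element of $V_0$, we may assume that $g=0$ on $\sigma(Q)$.

Now let $x\in\X$ be arbitrary. Choose $(a_1,a_2)\ne0$ such that $p=a_1p_1+a_2p_2$ vanishes at $x$. On $Z(p)$ we have $g=\pi$, for some $\pi=e_0p_0+e_1p_1+e_2p_2$. Then $e_0+e_1t_1+e_2t_2$ vanishes on the segment $\{t\in Q:a_1t_1+a_2t_2=0\}$. It follows that $\pi$ is a multiple of $p$, and $g(x)=\pi(x)=0$. Thus $g\equiv0$.
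\end{proof}

The domination condition \cite[Assumption~2]{AMT} asks for a constant $M$ such that every $p\in V$ admits $\tilde p\in V$ with $D(g,\tilde p)\le\min\{D(g,p),M\}$ on $\X$.

\begin{corollary}
If the rival has two active factors and $g\notin V$, the domination condition fails.
\end{corollary}

\begin{proof}
By \eqref{e:coer}, the condition would confine the infimum defining $I$ to a fixed ball of $V$. Then $I$ would be continuous, as in the proof of Theorem~\ref{t:points}(i).
\end{proof}

\section{Discontinuity at the KL-optimum designs}\label{s:opt}
One might hope that the discontinuities occur only at poor designs. The benchmark of \cite[Section~5.1]{AMT} compares two normal polynomial models of consecutive degrees in one factor. We now consider the same problem in several factors.

Two known facts are used.
\begin{enumerate}
\item[(a)] Let $p^*$ be a best uniform approximation of $g$ from an $e$-dimensional space $U$. There is a probability measure $\xi_0$, on at most $e+1$ points where $|g-p^*|$ is maximal, such that $\int(g-p^*)p\,d\xi_0=0$ for all $p\in U$ \cite{RS}.
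\item[(b)] For a convex function on $\R^n$, the set of points where the subdifferential has dimension at least $k$ has Hausdorff dimension at most $n-k$ \cite{AK,AAC}.
\end{enumerate}
The passage from uniform approximation to optimum designs is that of \cite[Theorem~2.1]{DT}, and symmetrization is a standard device in approximation theory.

\begin{theorem}\label{t:generic}
Consider the normal model on a domain with $\X=-\X$. Let $V=P_m$, with $q\ge2$, $m\ge1$ and $(q,m)\ne(2,1)$, and let $g$ be a polynomial of degree exactly $m+1$.
\begin{enumerate}
\item[(i)] For every such $g$ there is a singular KL-optimum design with at most $d$ support points.
\item[(ii)] For Lebesgue-almost every such $g$, all KL-optimum designs are singular. Each of them has, for every $\varepsilon>0$, an $\varepsilon$-displacement of efficiency zero.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $D(v,u)=(u-v)^2$. Let $H_j$ be the space of homogeneous polynomials of degree $j$, with $H_{-1}=\{0\}$. Subtracting an element of $V$ from $g$ does not change $I$, so let $g\in H_{m+1}$. Write $V=U\oplus U'$, where
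\[
U=H_{m-1}\oplus H_{m-3}\oplus\cdots,\qquad U'=H_m\oplus H_{m-2}\oplus\cdots,
\]
and let $e=\dim U$, $e'=\dim U'$. Summing over $j=m,m-2,\ldots\ge0$,
\begin{equation}\label{e:dim}
e'-e=\sum_j(\dim H_j-\dim H_{j-1})=\sum_j\binom{q+j-2}{j}\ge2 .
\end{equation}
Indeed, for $m\ge2$ there are at least two positive terms, while for $m=1$ the sum is $q-1\ge2$.

Let $p^*$ be a best uniform approximation of $g$ from $U$. Put $h=g-p^*$, $E=\|h\|>0$ and $Z=\{x:|h(x)|=E\}$. Take $\xi_0$ from (a), and let $\xi^*$ be the average of $\xi_0$ and its reflection in the origin. Since $|h|$ is even, $\xi^*$ is supported in $Z$. The product $hp$ is even for $p\in U$ and odd for $p\in U'$. Hence $\int hp\,d\xi^*=0$ for all $p\in V$, which gives $I(\xi^*)=E^2$. On the other hand, every design satisfies
\[
I(\xi)\le\int h^2\,d\xi\le E^2 .
\]
Therefore $\xi^*$ is optimum, and every optimum design is supported in $Z$.

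By \eqref{e:dim}, some non-zero $p\in U'$ vanishes on the support of $\xi_0$, and by parity on that of $\xi^*$. Moreover $\xi^*$ has at most $2e+2\le e+e'=d$ support points. This proves (i).

For (ii), regard the supremum norm as a convex function on $W=H_{m+1}\oplus U$. Let $\Sigma\subset W$ be the set where its subdifferential has dimension at least $e+1$. By (b), the Hausdorff dimension of $\Sigma$ is at most
\[
\dim W-e-1=\dim H_{m+1}-1 .
\]
So the projection of $\Sigma$ onto $H_{m+1}$ along $U$ is a null set. Let $g$ lie outside it. Then $h\notin\Sigma$.

For each $x\in Z$, the functional $w\mapsto w(x)\operatorname{sign}h(x)$ is a subgradient of the norm at $h$. These functionals therefore lie in an affine space of dimension at most $e$. Consequently the restrictions to $Z$ of the elements of $W$ form a space of dimension at most $e+1$.

Suppose that no non-zero element of $U'$ vanishes on $Z$. Then there are $z_1,\dots,z_{e'}\in Z$ at which $U'$ interpolates arbitrary values. None of them is the origin: if $m$ is odd, all of $U'$ vanishes there, and if $m$ is even, $h(0)=0$. Choose a linear form $l$ with $l(z_k)\ne0$ for all $k$. The space $lU'\subset W$ also interpolates arbitrary values at these points. Thus $e'\le e+1$, contrary to \eqref{e:dim}.

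Hence every design supported in $Z$ is singular. The last assertion follows from Theorem~\ref{t:points}(iii).
\end{proof}

For the design in (i) the errors need not be chosen adversarially. The interpolation determinant of $P_m$ at $d$ points is a non-zero polynomial in these points. Hence Lebesgue-almost every new position of the support points gives efficiency zero.

\subsection{Regularized designs}
The value which $\xi$ guarantees under errors of size $\varepsilon$ is
\[
I^{\varepsilon}(\xi)=\inf\{I(\xi'):\ d_w(\xi,\xi')\le\varepsilon\}.
\]
Let $\xi^*$ be KL-optimum, let $\tilde\xi$ be regular, and put $\xi_\gamma=(1-\gamma)\xi^*+\gamma\tilde\xi$ for $0\le\gamma\le1$. Such mixtures serve in \cite{FH,AMT} as a computational device. The next theorem shows that running the mixture itself protects the experiment, and that $\gamma$ should be of the order of $\varepsilon$. Let $\rho$ be the diameter of $\X$.

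\begin{theorem}\label{t:reg}
Let $g$ and $\bu$ be Lipschitz, and let $D$ be locally Lipschitz.
\begin{enumerate}
\item[(i)] There is a constant $K$, independent of $\varepsilon$ and $\gamma$, such that $I^\varepsilon(\xi_\gamma)\ge(1-\gamma)I^*-K\varepsilon$ whenever $\gamma\ge K\varepsilon$.
\item[(ii)] If $V$ contains the constants and $\varepsilon\le\rho$, every design $\xi$ has $I^\varepsilon(\xi)\le(1-\varepsilon/\rho)I^*$.
\item[(iii)] If $V$ is scale-position invariant and $\xi^*$ is singular, then $I^\varepsilon(\xi_\gamma)=0$ whenever $\gamma<\varepsilon/\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\hat p$ minimize $J(\xi^*,\cdot)$. By \eqref{e:coer} and the regularity of $\tilde\xi$, there is a closed ball $B\subset V$, centred at $\hat p$, on whose boundary $J(\tilde\xi,p)\ge J(\tilde\xi,\hat p)+1$. Let $\Lambda$ be a common Lipschitz constant of the functions $D(g,p)$, $p\in B$, and put $K=2\Lambda$. If $d_w(\xi',\xi_\gamma)\le\varepsilon$, then on the boundary of $B$
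\[
J(\xi',p)-J(\xi',\hat p)\ge\gamma-2\Lambda\varepsilon\ge0 .
\]
By convexity, $J(\xi',\cdot)$ attains its minimum in $B$. There $J(\xi',p)\ge J(\xi_\gamma,p)-\Lambda\varepsilon\ge(1-\gamma)I^*-\Lambda\varepsilon$.

(ii) Let $\hat p$ minimize $J(\xi,\cdot)$. The function $g-\hat p$ has a zero $z\in\X$. Otherwise it would have constant sign, and adding a small constant of that sign to $\hat p$ would reduce the divergence everywhere. With $\alpha=\varepsilon/\rho$, the design $\xi'=(1-\alpha)\xi+\alpha\delta_z$ is within $\varepsilon$ of $\xi$, and $I(\xi')\le J(\xi',\hat p)=(1-\alpha)I(\xi)$.

(iii) We have $d_w(\xi_\gamma,\xi^*)\le\gamma\rho<\varepsilon$. Apply Theorem~\ref{t:points}(iii) to $\xi^*$.
\end{proof}

\section{The modulus of continuity in one factor}\label{s:one}
Let $\X=[0,1]$ and $V=P_m$, $m\ge1$. By Corollary~\ref{c:haar} the criterion is continuous, and it remains to find its modulus of continuity
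\[
\Omega(\varepsilon)=\sup\{|I(\xi)-I(\xi')|:\ d_w(\xi,\xi')\le\varepsilon\}.
\]
The answer involves the $m$-th modulus of smoothness of the true predictor,
\[
\omega(h)=\sup\{|\Delta_t^mg(x)|:\ 0<t\le h,\ 0\le x\le1-mt\},\qquad 0<h\le1/m,
\]
where $\Delta^m_t$ is the $m$-th forward difference with step $t$.

We first prove a substitute for the domination condition. Pointwise comparison of approximating polynomials goes back at least to \cite{MW}.

\begin{lemma}\label{l:helly}
Let $L>0$ and $\phi\in C^m[0,1]$, with $\|\phi^{(j)}\|\le L$ for $0\le j\le m$. If $p\in P_m$ and $\|p\|\ge2^{m+3}L$, there is $\tilde p\in P_m$ which lies between $\phi$ and $(\phi+p)/2$ at every point of $[0,1]$.
\end{lemma}

\begin{proof}
Choose $j\in\{0,\dots,m\}$ maximizing $2^j\|p^{(j)}\|$. Then $\|p^{(j+1)}\|\le\|p^{(j)}\|/2$, and so on all of $[0,1]$
\[
|p^{(j)}|\ge\|p^{(j)}\|/2\ge2^{-j-1}\|p\|\ge4L .
\]
Thus $r=p-\phi$ satisfies $|r^{(j)}|\ge3L$. It suffices to find $\pi\in P_m$ with
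\begin{equation}\label{e:slab}
|\pi(x)-\tfrac34\phi(x)|\le\tfrac14|r(x)|,\qquad x\in[0,1].
\end{equation}
Indeed, for $\tilde p=p/4+\pi$ the difference $\tilde p-\phi=r/4+(\pi-\frac34\phi)$ then lies between $0$ and $r/2$.

If $j=0$, take $\pi=0$. Otherwise consider $j+1$ distinct points, and let $\lambda$ be the ratio of the divided differences of $\frac34\phi$ and of $r$ at these points. By the mean value theorem for divided differences, $|\lambda|\le1/4$. The divided difference of $\frac34\phi-\lambda r$ is zero, so this function agrees at the $j+1$ points with some $\pi\in P_{j-1}$, which satisfies \eqref{e:slab} there.

For each $x$, inequality \eqref{e:slab} defines a closed convex subset of the $j$-dimensional space $P_{j-1}$. Any $j+1$ of these sets meet, and the sets of $j$ distinct points have a compact intersection. By Helly's theorem they have a common element.
\end{proof}

\begin{theorem}\label{t:mod}
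Let $\X=[0,1]$ and $V=P_m$, $m\ge1$. Let $g\notin V$ be Lipschitz, and let $D$ have the form \eqref{e:can}.
\begin{enumerate}
\item[(i)] The criterion is Lipschitz if and only if $g$ has a Lipschitz derivative of order $m-1$.
\item[(ii)] As $h\to0$, with constants depending only on $g$, $m$ and $b$,
\[
\Omega(h^{2m})\asymp\omega(h)^2\ \text{ in the normal model},\qquad
\Omega\big(h^m\omega(h)\big)\asymp\omega(h)^2\ \text{ in the logistic model}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ and $C$ denote positive constants depending only on $g$, $m$ and $b$. Put $R=\omega(h)/h^m$. We use three standard facts \cite[Chapters~2 and~6]{DL}. First, $R\ge c$, because $g\notin P_{m-1}$. Second, $R$ is bounded as $h\to0$ exactly when $g$ has a Lipschitz derivative of order $m-1$. Third, by Johnen's theorem there is $\phi\in C^m[0,1]$ with $\|g-\phi\|\le C\omega(h)$ and $\|\phi^{(m)}\|\le CR$. From the inequality $\|\phi^{(j)}\|\le C(\|\phi\|+\|\phi^{(m)}\|)$, this $\phi$ satisfies the hypothesis of Lemma~\ref{l:helly} with $L=CR$.

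\emph{Upper bound.} Let $B=\{p\in V:\|p\|\le2^{m+3}L\}$, let $I_B(\xi)=\min_{p\in B}J(\xi,p)$, and let $p$ attain this minimum. If $p$ is interior to $B$, then $I_B(\xi)=I(\xi)$ by convexity. Otherwise Lemma~\ref{l:helly} gives a polynomial $\tilde p$. It belongs to $B$ and, by convexity, it satisfies
\[
D(g,\tilde p)\le\tfrac12D(g,p)+D(g,\phi)\le\tfrac12D(g,p)+C\omega(h)^2 .
\]
Hence $I_B(\xi)\le\frac12I_B(\xi)+C\omega(h)^2$. In both cases
\[
0\le I_B(\xi)-I(\xi)\le C\omega(h)^2 .
\]
For $p\in B$ we have $\|p\|+\|p'\|\le CR$. Also $\partial_vD=-b''(v)(u-v)$ and $\partial_uD=b'(u)-b'(v)$. These formulas bound the Lipschitz constant of $D(g,p)$ uniformly on $B$, hence that of $I_B$, and they give
\begin{equation}\label{e:up}
\Omega(\varepsilon)\le C\omega(h)^2+C\varepsilon R\Big(1+\max_{|u|\le CR}|b'(u)|\Big).
\end{equation}

\emph{Lower bound.} Choose $0<t\le h$ and $x$ with $|\Delta_t^mg(x)|=\omega(h)$. The uniform design $\xi$ on $x,x+t,\dots,x+mt$ has $I(\xi)=0$. Let $\nu$ be Lebesgue measure on $[0,1]$, let $\varepsilon\le1/2$, and put $\xi'=(1-\varepsilon)\xi+\varepsilon\nu$, so that $d_w(\xi,\xi')\le\varepsilon$.

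Let $p\in V$. If $|p^{(m)}|\le R/2$, then $|\Delta_t^m(g-p)(x)|\ge\omega(h)/2$. So $|g-p|\ge2^{-m-1}\omega(h)$ at some support point of $\xi$, and $J(\xi,p)\ge c\,\omega(h)^2$. If instead $|p^{(m)}|>R/2$, then $\|p\|\ge cR$. By \eqref{e:coer}, $J(\nu,p)\ge\max\{I(\nu),\,c\|p\|-C\}$. Since $I(\nu)>0$, it follows that $J(\nu,p)\ge cR$. In the normal model the same argument gives $J(\nu,p)\ge cR^2$. Therefore
\begin{equation}\label{e:low}
\Omega(\varepsilon)\ge I(\xi')\ge c\min\{\omega(h)^2,\ \varepsilon R^{\kappa}\},
\end{equation}
where $\kappa=1$ is always allowed, and $\kappa=2$ is allowed in the normal model.

\emph{Conclusion.} In the normal model the last term of \eqref{e:up} is at most $C\varepsilon R^2$, and $\varepsilon R^2=\omega(h)^2$ for $\varepsilon=h^{2m}$. In the logistic model $b'$ is bounded, and $\varepsilon R=\omega(h)^2$ for $\varepsilon=h^m\omega(h)$. Together with \eqref{e:low}, this proves (ii).

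If $R$ is bounded, letting $h\to0$ in \eqref{e:up} gives $\Omega(\varepsilon)\le C\varepsilon$. Conversely, if $\Omega(\varepsilon)\le C\varepsilon$, then \eqref{e:low} with $\kappa=1$ and $\varepsilon=h^m\omega(h)$ shows that $R$ is bounded. This proves (i).
\end{proof}

\section{Examples}\label{s:ex}
\subsection{A test of lack of fit on the ball}
Let $\X$ be the unit ball of $\R^3$. In the normal model, take $V=P_1$ and $g=a_1x_1^2+a_2x_2^2+a_3x_3^2$, with $a_1>a_2>a_3$ and $a_1>0>a_3$. In the proof of Theorem~\ref{t:generic} we have $h=g-(a_1+a_3)/2$, and $Z$ consists of the points $(\pm1,0,0)$ and $(0,0,\pm1)$. Orthogonality of $h$ to $V$ forces equal weights, so the KL-optimum design is unique. If the first two points are set at $(\pm\sqrt{1-t^2},t,0)$, with $t\ne0$ however small, a plane $a_3+Kx_2$ fits $g$ exactly at all four points.

On the unit disc, for any indefinite quadratic form, the unique optimum is uniform on the four ends of the principal axes, and it is regular. Thus the case $(q,m)=(2,1)$ has to be excluded from Theorem~\ref{t:generic}.

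\subsection{Two logistic models}
In \cite[Section~5.2]{AMT}, $\X=[0,1]$, the space $V$ is spanned by $x$ and $x^2$, and the design found is $\delta_0$. This is not a Haar space. If $g(0)\ne0$, then $I(\delta_0)>0$, while $I(\delta_x)=0$ for every $x>0$. So the criterion is discontinuous at that design, and the domination condition does not hold in that example.

\subsection{A broken line against a parabola}
Let $g(x)=|x-1/2|$ on $[0,1]$ and $V=P_2$, so that $\omega(h)\asymp h$. As $\varepsilon\to0$,
\[
\Omega(\varepsilon)\asymp\varepsilon^{1/2}\ \text{(normal)},\qquad
\Omega(\varepsilon)\asymp\varepsilon^{2/3}\ \text{(logistic)},\qquad
\Omega(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^{-2}\ \text{(Poisson)}.
\]
The first two relations follow from Theorem~\ref{t:mod}. In the Poisson model, the upper bound follows from \eqref{e:up} with $h$ a large multiple of $1/\log(1/\varepsilon)$. For the lower bound, let $\xi$ be uniform on $1/2$ and $1/2\pm h$. A parabola within $h/8$ of $g$ at these points has $p(1)\ge1/(8h)$. Hence, for small $h$, the design $(1-\varepsilon)\xi+\varepsilon\delta_1$ has criterion value at least $c\min\{h^2,\varepsilon e^{1/(8h)}\}$, while $I(\xi)=0$. Take $1/h=8\log(1/\varepsilon)$.

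\subsection{A non-linear rival}
Outside the GLMs, the domination condition does not even imply continuity. On $[1,2]$ compare normal models with means $1$ and $\sin(\beta x)$, $\beta\in\R$. The divergence is bounded, and it is Lipschitz in $x$ for each $\beta$. By Kronecker's theorem, $I$ vanishes at every design on finitely many rationally independent points, and these designs are dense. The uniform design has $I>0$, since $\int_1^2(1-\sin\beta x)^2dx$ is positive, is continuous in $\beta$, and tends to $3/2$ as $|\beta|\to\infty$. Therefore \cite[Theorem~2]{AMT} needs a further hypothesis, such as a Lipschitz constant which is uniform in the parameter.

\section{Conclusions}
For the GLMs of Section~\ref{s:frame}, continuity of the KL-criterion is essentially a property of one-factor problems. With two active factors it fails for every true model outside the rival family. When the rival is scale-position invariant, every singular design is a limit of designs which cannot discriminate at all. In the polynomial problem of Theorem~\ref{t:generic}, this applies almost always to all the optimum designs.

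In practice, one should check the rank of the information matrix of the rival at a computed optimum. If it is deficient, the mixture of Theorem~\ref{t:reg} should be run instead, with a weight proportional to the expected error in the settings. The support points of small weight in this mixture should not be deleted.

The discontinuities depend on the coefficients being unrestricted. With a compact parameter set the criterion is continuous, although a displacement given by Theorem~\ref{t:points}(iii) still has value zero as soon as the set contains the corresponding fit. Theorem~\ref{t:generic} uses both normality and the symmetry of the domain. How often the optimum is singular for other response families or other domains remains open.

\end{document}
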